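# An elementary proof of the sample size bound for power capacity optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**— We consider a consumer who reserves yearly and monthly electrical power capacity by minimizing a sample average of the purchase and violation costs. Manganini, Falsone, Siroky and Prandini bounded the number of samples that makes this reservation nearly optimal, assuming that peak consumption is bounded and that the samples of each month are independent and identically distributed. Under the same assumptions, we give a short, self-contained proof of their theorem. The excess cost is bounded by an average of binomial deviations, and Jensen's inequality transfers the exponential moment of one deviation to the average. No combinatorial dimension, discretization, union bound or maximal inequality is needed. The resulting sample size is more than 256 times smaller than the original one.

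## I. INTRODUCTION

Large electricity consumers in the Czech Republic reserve power capacity a year ahead and pay a penalty whenever their monthly peak exceeds the reservation. Manganini, Falsone, Siroky and Prandini [1] choose the reservation by minimizing an empirical mean of the total cost. Their main theorem gives a number of samples for which this choice is nearly optimal with high confidence. Its proof passes through the Pollard dimension of the violation costs, a uniform convergence theorem [2], and a Vapnik–Chervonenkis (VC) dimension estimate from the theory of neural networks [3].

We know of no other published proof of that theorem, but several standard methods can be adapted to it. One can discretize the decisions, bound the rounding error, and combine Hoeffding's inequality with a union bound over the grid [4, Section 5.3]. One can bound the mean of the uniform error and then apply a concentration inequality for functions of independent variables, as is done for inventory policies in [5]. One can also invoke the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [6], as is done for the newsvendor problem in [7]. This last route is brief only because the DKW inequality contains the difficulty: even its short proof in [8] uses a reverse martingale, Doob's maximal inequality and a minimax lemma. Each method needs some device for controlling a supremum of random errors.

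In this work we avoid such a device by bounding the excess cost by an *average* of errors, taken over the month and the power level. Each of these errors is a centered binomial frequency, and convexity does the rest. The proof uses only the inequalities of Jensen and Markov, Fubini's theorem and a second-order Taylor estimate.

The ingredients are known. Writing the expected shortfall as an integral of the distribution function is standard in newsvendor theory, see [7]. The resulting $L^1$ distance between distribution functions is the Wasserstein distance. It is used in [9] to compare true and empirical minima for the same type of loss, and its deviations are studied in [10], [11]. The binomial estimate is a case of Hoeffding's lemma [12], which we reprove. Applying Jensen's inequality to an average of dependent sample means is also Hoeffding's idea [12, Section 5]. Our contribution is to observe that one such average, over months and levels together, proves the whole theorem of [1].

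## II. PROBLEM FORMULATION AND MAIN RESULT

We follow the notation of [1]. A reservation is a vector $x=[x_y\ x_1\ \cdots\ x_{12}]^\top$ with nonnegative entries, and it provides capacity $x_y+x_m$ in month $m$. Its purchase cost is

$$\mathcal C(x)=\sum_{m=1}^{12}(c_yx_y+c_mx_m).$$

The peak consumption $Q_m$ of month $m$ is random, and each unit above the reserved capacity costs $\gamma$, where $\gamma>c_m>c_y>0$. With $[z]_+=\max\{0,z\}$, the expected cost and its empirical version are

$$J(x)=\mathcal C(x)+\gamma\sum_{m=1}^{12}\mathbb E\big[[Q_m-x_y-x_m]_+\big], \tag{1}$$

$$\hat J(x)=\mathcal C(x)+\gamma\sum_{m=1}^{12}\frac1N\sum_{i=1}^N[Q_m^{(i)}-x_y-x_m]_+ . \tag{2}$$

As in [1], we assume that $Q_m\le\mathcal Q$ for all $m$, for some constant $\mathcal Q>0$, and that for each $m$ the samples $Q_m^{(1)},\dots,Q_m^{(N)}$ are independent and distributed as $Q_m$. Samples of different months may depend on each other in any way.

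Both costs are continuous and tend to infinity with $x$ on the nonnegative orthant, so both attain their minimum there. Let $x^\star$ be a minimizer of $J$.

**Theorem 1:** Under the assumptions above, let $\varepsilon>0$ and $\delta\in(0,1)$. If

$$N\ge\frac{18}{\varepsilon^2}\ln\frac2\delta, \tag{3}$$

then, outside an event of probability at most $\delta$, every minimizer $\hat x^\star$ of $\hat J$ satisfies

$$J(\hat x^\star)<J(x^\star)+2\varepsilon\gamma\mathcal Q. \tag{4}$$

∎

Theorem 1 of [1] reaches the conclusion (4), with the same confidence, for $\varepsilon\in(0,e/(2\log_2e))$ and

$$N\ge\frac{4608}{\varepsilon^2}\left[\ln\frac{96}{\delta}+d\ln\frac{192e}{\varepsilon}+d\ln\ln\frac{192e}{\varepsilon}\right], \tag{5}$$

where $d=4\log_2(4e)$. In that range $\varepsilon<1$, so the last two terms in the bracket are positive. Since $4608=256\cdot18$, the right-hand side of (5) exceeds 256 times that of (3). The theorem of [1] is therefore contained in Theorem 1.

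## III. PROOF OF THEOREM 1

Let $\mathbf 1\{\cdot\}$ denote the indicator of a condition. Define the error in the empirical frequency with which level $u$ is exceeded in month $m$, and its average magnitude:

$$\Delta_m(u)=\mathbb P\{Q_m>u\}-\frac1N\sum_{i=1}^N\mathbf 1\{Q_m^{(i)}>u\},\qquad W=\frac1{12\mathcal Q}\sum_{m=1}^{12}\int_0^{\mathcal Q}|\Delta_m(u)|\,du .$$

We first bound the excess cost by $W$. For $t\ge0$ and $q\le\mathcal Q$ we have $[q-t]_+=\int_0^{\mathcal Q}\mathbf 1\{t\le u<q\}\,du$. Substituting this in (1) and (2), Fubini's theorem gives, for every reservation $x$,

$$(J-\hat J)(x)=\gamma\sum_{m=1}^{12}\int_0^{\mathcal Q}\mathbf 1\{x_y+x_m\le u\}\,\Delta_m(u)\,du. \tag{6}$$

Since $\hat J(\hat x^\star)\le\hat J(x^\star)$, and since two indicators differ by at most one,

$$J(\hat x^\star)-J(x^\star)\le(J-\hat J)(\hat x^\star)-(J-\hat J)(x^\star)\le12\gamma\mathcal Q\,W. \tag{7}$$

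Thus (4) holds for every minimizer $\hat x^\star$ whenever $W<\varepsilon/6$.

Now fix $m$ and $u$, and set $p=\mathbb P\{Q_m>u\}$. The number of samples of month $m$ that exceed $u$ is binomial with parameters $N$ and $p$. Hence, for all real $s$,

$$\mathbb E\big[e^{-sN\Delta_m(u)}\big]=e^{N\psi(s)},\qquad \psi(s)=\ln(1-p+pe^s)-ps.$$

Here $\psi(0)=\psi'(0)=0$ and $\psi''(s)=r(1-r)\le1/4$, where $r=pe^s/(1-p+pe^s)$. Therefore $\psi(s)\le s^2/8$. Using $e^{|z|}\le e^z+e^{-z}$, we obtain, for $s>0$,

$$\mathbb E\big[e^{sN|\Delta_m(u)|}\big]\le2e^{Ns^2/8}. \tag{8}$$

The exponential of an average is at most the average of the exponentials, by Jensen's inequality. So Fubini's theorem and (8) give

$$\mathbb E\big[e^{sNW}\big]\le\frac1{12\mathcal Q}\sum_{m=1}^{12}\int_0^{\mathcal Q}\mathbb E\big[e^{sN|\Delta_m(u)|}\big]\,du\le2e^{Ns^2/8}. \tag{9}$$

Finally, Markov's inequality with $s=2\varepsilon/3$ yields

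$$\mathbb P\{W\ge\varepsilon/6\}\le2e^{Ns^2/8-sN\varepsilon/6}=2e^{-N\varepsilon^2/18}, \tag{10}$$

which is at most $\delta$ by (3). This completes the proof. ∎

## IV. NUMERICAL IMPLICATIONS

The case study in [1] takes $\varepsilon=0.1$ and $\delta=10^{-3}$, for which (5) requires about $7.3\cdot10^7$ samples. That number exceeded the available memory, and $10^5$ samples were used instead. Condition (3) requires only $13{,}682$ samples, and with $10^5$ samples it already holds for $\varepsilon=0.037$. As in [1], the guarantee refers to the distribution from which the samples are drawn, and that distribution must be bounded above. A Gaussian-based generator such as the one in [1] must therefore be capped at $\mathcal Q$ for either theorem to apply.

The short proof also recovers the uniform estimate on which [1] relies. By (6), $\sup_x|J(x)-\hat J(x)|\le12\gamma\mathcal Q\,W$. Applying (10) with $\varepsilon/2$ in place of $\varepsilon$ shows that this supremum is below $\varepsilon\gamma\mathcal Q$ with probability at least $1-\delta$ once $N\ge72\varepsilon^{-2}\ln(2/\delta)$, which (5) also implies.

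The constant 18 cannot be lowered if Theorem 1 is to hold for all prices and all dependence between months. To see this, take $c_y=\gamma/2$, $0<\varepsilon<3$ and $p=1/2+\varepsilon/6$. In each sampled year, let all twelve peaks coincide, with value $\mathcal Q$ with probability $p$ and value $0$ otherwise. Let $N=2k+1$, and suppose that exactly $k$ sampled years have peak $\mathcal Q$. Then

$$\hat J(x)-\hat J(0)\ge\gamma\Big(\frac12-\frac kN\Big)\sum_{m=1}^{12}(x_y+x_m),$$

so $\hat x^\star=0$, whose expected cost is $12p\gamma\mathcal Q$. Reserving only the yearly capacity $x_y=\mathcal Q$ costs $6\gamma\mathcal Q$, which is $2\varepsilon\gamma\mathcal Q$ less, so (4) fails. Since $\binom Nk\ge2^N/(N+1)$, this happens with probability

$$\binom Nk p^k(1-p)^{k+1}\ge\frac{1-p}{N+1}\Big(1-\frac{\varepsilon^2}{9}\Big)^{N/2}.$$

We have $-\frac12\ln(1-\varepsilon^2/9)=\varepsilon^2/18+O(\varepsilon^4)$. Hence, for any $0<C<18$, the failure probability exceeds $2e^{-N\varepsilon^2/C}$ when $\varepsilon$ is small enough and $N$ is large enough and odd.

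## V. CONCLUSIONS

We proved the sample size guarantee of [1], under its own assumptions, from an integral identity and a binomial exponential moment. Averaging over months and power levels replaces the uniform convergence theory and gives the smaller sample size (3). The argument does not address the error made in fitting the sampling distribution to historical data, which would require a separate analysis.
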